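# Limits of the Positive Edge: In Real Arithmetic, the Exact Identification of Non-Degenerate Simplex Pivots Has the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

The *positive edge* criterion recognizes, in one pricing pass, the columns of a simplex tableau that are zero in all degenerate rows. A pivot is non-degenerate under the weaker condition that these entries be non-positive. We bound the cost of testing this exact condition. The algorithms considered are randomized, use the four arithmetic operations and sign tests, and must be right with probability 2/3 on all real data.

Given an $m\times n$ constraint matrix, a basis with $1\le d<m$ degenerate rows and its inverse, deciding whether a non-degenerate improving pivot exists costs at least a constant times the border rank of the $d\times m$ by $m\times(n-m)$ matrix product. When $d$ and $n-m$ are proportional to $m$, this is $\Omega(m^\omega)$, so no such test has a better exponent than forming the tableau. If the tableau is accessible only through vector products and linear systems, $\Theta(\min\{d,n-m\})$ of these are needed. Both lower bounds extend to every criterion defined by a pointed polyhedron, in terms of its dimension. In the same arithmetic model, we also show that verifying an entrywise inequality $XY\ge C$ between square matrices has exponent $\omega$, although $XY=C$ can be verified with quadratically many operations.

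**Key Words:** linear programming, degeneracy, pricing, algebraic complexity, matrix multiplication.

## 1 Introduction

We study the linear program

$$\text{minimize } c^\top x\quad\text{subject to: } Ax=b,\ x\ge 0, \tag{1}$$

where $A$ is a real $m\times n$ matrix of rank $m<n$. Suppose that the primal simplex algorithm has reached a basis in which only $p$ variables are positive, $1\le p<m$. The other $d=m-p$ rows are degenerate. A variable with a negative reduced cost improves the objective exactly when its tableau column has no positive entry in these rows. One would like to recognize such variables as cheaply as one computes reduced costs.

Pan (1998) restricts the search to the *compatible* variables, whose tableau columns are zero in the degenerate rows. The Improved Primal Simplex of Elhallaoui et al. (2011) also looks for compatible combinations of the other variables. Finding the compatible variables from their definition requires multiplying the constraint matrix by $d$ rows of the basis inverse.

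Raymond et al. (2010) avoid this product with the *positive edge* criterion. They price all columns against one random combination of the degenerate rows, in the manner of the matrix product test of Freivalds (1979). The cost falls to $O(mn)$, and on large instances they report 0.5 seconds in place of 2500. The criterion was later built into a primal simplex code (Towhidi, Desrosiers, and Soumis, 2014) and adapted to the dual simplex (Omer, Towhidi, and Soumis, 2015). It misses every non-degenerate pivot whose column has a negative entry in a degenerate row. Whether another randomized test could find these pivots at a similar cost is the question studied here.

Other results on degeneracy concern the whole task of leaving a vertex. Megiddo (1986) shows that this task is as hard as linear programming. Kukharenko and Sanità (2023) bound the number of degenerate pivots when an improving direction is known; see also Black, Kafer, and Sanità (2026). Our question involves a single basis and looks much easier. Both answers have certificates that can be checked in $O(mn)$ operations: one suitable column, or one blocking row for each improving column.

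Lower bounds in terms of matrix multiplication are known for testing membership in certain algebraic sets, such as the singular matrices (Lickteig, 1990; Bürgisser, Karpinski, and Lickteig, 1991, 1993). They rest on the difficulty of the defining equations. Here each boundary equation is a single scalar product, and a random combination of all of them is cheap. For systems of linear inequalities, Rabin (1972) bounds the number of deterministic tests, but Ting and Yao (1994) show that randomization can reduce this number to a polylogarithm. Grigoriev et al. (1997) and Grigoriev (1999) prove randomized lower bounds for polyhedra, of the order of the logarithm of the number of faces. Such bounds do not exceed the cost of pricing in our problem. Lower bounds on matrix-vector products are known for several other tasks (Sun et al., 2021; Dereziński, Epperly, and Meyer, 2026; Wu and Fang, 2026).

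In this paper, we work with randomized algorithms that use $+,-,\times,\div$ and sign tests, and that err with probability at most 1/3 on every real input. For these algorithms we prove the following.

- The exact test costs at least a constant times the border rank of the matrix product that the positive edge avoids (Theorem 1). When $d$ and $n-m$ are proportional to $m$, it can therefore have the exponent of pricing only if $\omega=2$.
- If the tableau is seen only through vector products and linear systems, the exact test needs $\Omega(\min\{d,n-m\})$ of them, where the positive edge needs one (Theorem 2). This holds whatever the value of $\omega$.
- Verifying $XY\ge C$, or $|XY-C|\le\delta$ for a fixed $\delta>0$, entry by entry, costs at least a constant times the border rank of the product $XY$ (Corollary 1).

The central step is Proposition 1, which holds for every bilinear map $f$. If a question about the signs of $f(X,Y)+C$ requires reading $q$ signs, then an algorithm that answers it yields an approximate bilinear algorithm, of proportional cost, for $q$ independent linear combinations of the components of $f$. To our knowledge, this proposition and the bounds above are new. The proof uses two earlier ideas. Inputs with widely separated magnitudes, and the analysis of dominant monomials and their derivatives, come from Grigoriev et al. (1997) and Grigoriev (1999). Differentiating a computation at constant overhead comes from Baur and Strassen (1983).

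Section 2 defines the problem and the model. Section 3 studies the signs on which a computation depends, and Section 4 turns these signs into a matrix product. Sections 5 and 6 prove the two theorems. Section 7 discusses finite precision and the limitations of the results, and Section 8 concludes.

**Notation.** A lower index on a matrix selects columns and an upper index selects rows. The sets $B$ and $N$ index the basic and non-basic variables, and $\nu=n-m$. We write $Q=A_B^{-1}$, $\bar A=QA$, $\bar b=Qb$, and $\bar c$ for the reduced costs. The row sets are $\mathrm P=\{i\mid\bar b_i>0\}$ and $\mathrm Z=\{i\mid\bar b_i=0\}$, with the rows of $\mathrm P$ listed first. Inequalities between arrays hold entry by entry, and $\mathbf 1$ is a vector of ones.

## 2 The Identification Problem

### 2.1 Polyhedral Pricing Criteria

**Definition 1** *A* criterion *is a polyhedron $K\subseteq\mathbb R^d$ that has a vertex. A column $j\in N$* passes *if $\bar c_j<0$ and $\bar A_j^{\mathrm Z}\in K$. The* decision problem *asks whether some column passes. The* search problem *asks for a passing column, given that one exists.*

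The input consists of $A$, $Q$, $\bar b$ and $\bar c$. Three criteria are of particular interest.

- $K=\{0\}$, of dimension 0, is compatibility.
- $K=\{a\mid a\le0\}$, of dimension $d$, accepts exactly the columns whose step size is positive, possibly infinite.
- $K=[-\delta,\delta]^d$ with $\delta>0$, of dimension $d$, is compatibility within a tolerance.

Every non-empty polyhedron that accepts only non-degenerate pivots lies in an orthant, and so has a vertex.

### 2.2 The Model of Computation

A *computation tree* is a finite tree with the following nodes. An arithmetic node forms an affine combination with real constant coefficients, a product, or a quotient of inputs and earlier values. A test node branches on whether a value is negative, zero or positive. A leaf gives an answer. Division by zero counts as a wrong answer.

An *algorithm* is a random tree, whose shape and constants are measurable functions of a random seed. It may depend on the dimensions and on $K$. It *solves* a problem if it is right with probability at least 2/3 on each input. It has *cost* $T$ if no path of any of its trees contains more than $T$ products, quotients and tests. Affine combinations are free, so lower bounds on the cost also hold for the total number of operations.

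In this model, the positive edge draws $v$ uniformly from $[0,1]^d$ and tests whether $(v^\top Q^{\mathrm Z})A_j=0$. It solves both problems for $K=\{0\}$ with $O(mn)$ operations and error probability zero.

The *rank* of a bilinear map $f$ is the least number of terms in an expression $f(U,V)=\sum_i a_i(U)\,b_i(V)\,w_i$, with linear forms $a_i,b_i$ and vectors $w_i$. Equivalently, it is the least number of products of three linear forms that sum to the trilinear form $\langle f(U,V),W\rangle$. The *border rank* $\underline R(f)$ is the least $r$ such that $f$ is a limit of maps of rank at most $r$. We write $\underline R(h,r,\nu)$ for the border rank of the product of an $h\times r$ matrix by an $r\times\nu$ matrix.

Rank and border rank are subadditive, and they do not increase when linear maps are applied to the arguments or to the result. Multiplication by blocks therefore gives

$$\underline R(h',r',\nu')\le\lceil h'/h\rceil\,\lceil r'/r\rceil\,\lceil \nu'/\nu\rceil\ \underline R(h,r,\nu). \tag{2}$$

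The exponent $\omega$ is the infimum of the numbers $w$ such that real $m\times m$ matrices can be multiplied with $O(m^w)$ operations. A theorem of Bini (1980) gives

$$\underline R(m,m,m)\ge m^\omega. \tag{3}$$

See Bürgisser, Clausen, and Shokrollahi (1997, Chapters 15 and 20).

## 3 The Signs Read by an Algorithm

We first consider procedures that inspect signs one at a time. We then show that, on suitable inputs, a computation tree behaves like one of them.

**Definition 2** *A* sign problem *consists of a probability distribution on the patterns $\sigma\in\{-1,1\}^L$ and a set of right answers for each pattern. Its* reading number *is the least $q$ for which some deterministic adaptive procedure reads at most $q$ signs of any pattern and is right with probability at least 2/3.*

We need two sign problems on $h\times\nu$ arrays. Let $\sigma^0$ have exactly one minus sign in each column, in rows chosen uniformly and independently. Let $J$ be an independent uniform column, and obtain $\sigma^1$ from $\sigma^0$ by changing the minus sign of column $J$ to a plus. The *column decision problem* draws $\sigma^0$ or $\sigma^1$ with equal probability and asks whether some column has only plus signs. The *column search problem* draws $\sigma^1$ and asks for $J$. The following bound is standard.

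**Lemma 1** *The column decision problem has reading number at least $h\nu/6$. So does the column search problem if $\nu\ge3$.*

**Proof.** Run a procedure that reads at most $q$ signs on $\sigma^0$. Let $F$ be the set of columns whose minus sign it reads.

Fix a column $j$ and condition on the other columns. If column $j$ had only plus signs, the procedure would read some $s$ of its entries in a definite order. On $\sigma^0$, it therefore finds the minus sign with probability $s/h$. It reads the $i$-th of these entries with probability at least $1-(i-1)/h$, so it reads at least $s/2$ entries of the column on average. Averaging and summing over $j$ gives $\mathbb E|F|\le2q/h$. Hence $\Pr[J\in F]\le2q/(h\nu)$.

If $J\notin F$, the answers on $\sigma^0$ and $\sigma^1$ coincide. In the decision problem, both answers are right, and thus different, with probability at least 1/3. In the search problem, the answer on $\sigma^1$ equals $J$ with probability at least 2/3, while the answer on $\sigma^0$ does so with probability at most $1/\nu\le1/3$. In both cases $\Pr[J\in F]\ge1/3$. □

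For a pattern $\sigma\in\{-1,1\}^L$ and a positive integer $t$, define $z(\sigma,t)\in\mathbb R^L$ by

$$z_i(\sigma,t)=\sigma_i\exp(-t^i),\qquad i=1,\dots,L.$$

As $t\to\infty$, every coordinate tends to zero and is negligible against the preceding one. When $z$ is a matrix, its entries are numbered row by row.

Consider an algorithm whose inputs are polynomials in $(u,z)$, where the parameter $u$ ranges over a bounded open box $\mathcal U$ and may be absent. The algorithm solves a sign problem *in the limit* if the following holds. For each $u\in\mathcal U$ and each pattern $\sigma$ of positive probability, its answer at $(u,z(\sigma,t))$ is right for $\sigma$ with probability at least 2/3, for all large $t$.

**Lemma 2** *Suppose that an algorithm solves, in the limit, a sign problem with reading number $q\ge1$. Then there are a tree of the algorithm, a point $u\in\mathcal U$ and a pattern $\sigma$ with the following properties.*

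*(a) For all large $t$, the points $(u,z(\sigma,t))$ follow the same path. Let $\varphi_1,\dots,\varphi_s$ be the rational functions tested on this path, omitting those that are identically zero. They are all non-zero at these points.*

*(b) There are real numbers $\lambda_1,\dots,\lambda_s$ and a vector $\alpha\in\mathbb R^L$ with at least $q$ non-zero entries such that $\Psi=\sum_l\lambda_l\log|\varphi_l|$ satisfies, at these points and as $t\to\infty$,*

$$z_iz_j\frac{\partial^2\Psi}{\partial z_i\,\partial z_j}\to\begin{cases}-\alpha_i&\text{if } i=j,\\0&\text{if } i\ne j,\end{cases}\qquad\quad z_i\frac{\partial^3\Psi}{\partial z_i\,\partial u_a\,\partial u_b}\to0 \tag{4}$$

*for all indices $i,j,a,b$.*

**Proof.** *Dominant terms.* Let $g=\sum_\beta g_\beta(u)z^\beta$ be a non-zero polynomial, the sum being over the non-zero coefficients $g_\beta$. For large $t$, a single exponent $\gamma$ minimizes $\sum_i\beta_it^i$. Wherever $g_\gamma(u)\ne0$, we have

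$$g=g_\gamma(u)\,z^\gamma\,(1+\rho),\qquad\rho=\sum_{\beta\ne\gamma}\frac{g_\beta(u)}{g_\gamma(u)}\,z^{\beta-\gamma}. \tag{5}$$

Each $z^{\beta-\gamma}$ tends to zero at $z(\sigma,t)$. The operator $\theta_i=z_i\,\partial/\partial z_i$ multiplies a monomial by a constant. Hence $\rho$ tends to zero together with all its derivatives under the operators $\theta_i$ and $\partial/\partial u_a$. The same is then true of $\log(1+\rho)$.

Fix a tree, and cut it wherever it divides by the zero function. Every remaining value is a rational function of $(u,z)$. Write each non-zero one as a quotient of two polynomials. Call $u$ *generic* for the tree if the dominant coefficient $g_\gamma(u)$ is non-zero for all of these finitely many polynomials. Almost every $u$ is generic.

For generic $u$, (5) shows that each non-zero function $\varphi$ of the tree is asymptotic to $\kappa z^\gamma$, where $\kappa\ne0$ and $\gamma\in\mathbb Z^L$ do not depend on $\sigma$. We call $\gamma$ the *exponent* of $\varphi$. For large $t$, the sign of $\varphi$ is that of $\kappa\prod_i\sigma_i^{\gamma_i}$. In particular, the path and the answer are eventually constant.

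*Choice of the tree.* Draw the tree, a uniform $u\in\mathcal U$ and the pattern independently. By Fatou's lemma, the lower limit of the probability of a right answer is at least 2/3. The answer is almost surely eventually constant. By bounded convergence, the eventual answer is right with probability at least 2/3. We can therefore fix a tree, and then a point $u$ that is generic for it, such that the eventual answer is right with probability at least 2/3 over $\sigma$.

*Choice of the path.* The eventual answer can be found by reading signs. Walk down the tree. At a test of the zero function, take the zero branch. At a test of a function with exponent $\gamma$, read every $\sigma_i$ with $\gamma_i\ne0$, which determines the branch. By Definition 2, this procedure reads at least $q$ signs of some pattern $\sigma$. Fix this pattern. Then (a) holds.

Let $\gamma^1,\dots,\gamma^s$ be the exponents of $\varphi_1,\dots,\varphi_s$. The union of their supports has at least $q$ elements. Choose $\lambda$ outside finitely many hyperplanes, so that $\alpha=\sum_l\lambda_l\gamma^l$ has this union as its support. By (5),

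$$\Psi=\psi(u)+\sum_i\alpha_i\log|z_i|+\eta,$$

where $\eta$ and all its derivatives under $\theta_i$ and $\partial/\partial u_a$ tend to zero. The operator $z_iz_j\,\partial^2/\partial z_i\partial z_j$ equals $\theta_i\theta_j$ if $i\ne j$, and $\theta_i^2-\theta_i$ if $i=j$. This gives (4). □

## 4 From Signs to Products

An algorithm need not compute any coordinate of $z$. However, the function $\Psi$ of Lemma 2 is about as cheap as the algorithm, and we show that its third derivative contains the desired product. We begin with a local version of the argument of Baur and Strassen (1983).

**Lemma 3** *Suppose that, near a point, a function $\Phi$ is computed from its arguments by affine combinations and $s$ applications of smooth functions of one variable. Then the third derivative of $\Phi$ at this point is a trilinear form of rank at most $3s$.*

**Proof.** Expand all computed values in Taylor series at the point. Let $\ell_i$ be the linear part of the argument of the $i$-th smooth function. We claim that the quadratic and cubic parts of every value lie in the ideal generated by $\ell_1^2,\dots,\ell_s^2$.

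This holds for the inputs and is preserved by affine combinations. Suppose that the $i$-th function $\chi$ is applied to a value with expansion $a_0+\ell_i+a_2+a_3+\cdots$. The quadratic and cubic parts of the result are

$$\chi'a_2+\tfrac12\chi''\ell_i^2\qquad\text{and}\qquad\chi'a_3+\chi''\ell_ia_2+\tfrac16\chi'''\ell_i^3,$$

with derivatives taken at $a_0$. Both lie in the ideal, which proves the claim.

The cubic part of $\Phi$ is thus $\sum_{i\le s}\ell_i^2\mu_i$ for some linear forms $\mu_i$. The third derivative of $\ell^2\mu$ is $2(\ell\otimes\ell\otimes\mu+\ell\otimes\mu\otimes\ell+\mu\otimes\ell\otimes\ell)$, which has rank at most 3. □

**Proposition 1** *Let $f$ be a bilinear map with values in $\mathbb R^L$. Consider an algorithm of cost $T$ with inputs $X,Y,C$, and put $u=(X,Y)$ and $z=f(X,Y)+C$. If the algorithm solves, in the limit, a sign problem with reading number $q\ge1$, then there is a linear map $\Pi$ of rank at least $q$ such that*

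$$\underline R(\Pi\circ f)\le9T.$$

**Proof.** The inputs are polynomials in $(u,z)$, so Lemma 2 applies. Let $E$ be the support of $\alpha$, and put

$$\Phi(X,Y,C)=\Psi\bigl(X,Y,f(X,Y)+C\bigr).$$

A product is obtained from two squares, as $ab=\frac14((a+b)^2-(a-b)^2)$. A quotient needs one reciprocal in addition, and each test contributes at most one logarithm. For large $t$, the function $\Phi$ is therefore computed with at most $3T$ smooth functions of one variable, near the input that corresponds to $(u,z(\sigma,t))$. By Lemma 3, its third derivative there has rank at most $9T$.

Evaluate this derivative in the three directions

$$\bigl(U,\,0,\,-f(U,Y)\bigr),\qquad\bigl(0,\,V,\,-f(X,V)\bigr),\qquad(0,\,0,\,W),$$

which depend linearly on $U$, $V$ and $W$, respectively. Steps of lengths $\epsilon_1,\epsilon_2,\epsilon_3$ in these directions lead to the value

$$\Psi\bigl(X+\epsilon_1U,\ Y+\epsilon_2V,\ z+\epsilon_1\epsilon_2f(U,V)+\epsilon_3W\bigr).$$

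Its mixed derivative in $\epsilon_1,\epsilon_2,\epsilon_3$ at zero is

$$\Psi_{zz}\bigl[f(U,V),W\bigr]+\Psi_{XYz}[U,V,W].$$

This trilinear form has rank at most $9T$.

Now set $W_i=z_iw_i$ for $i\in E$ and $W_i=0$ otherwise. The coefficients of the $w_i$ form a bilinear map of rank at most $9T$, namely

$$(U,V)\mapsto M_t\,f(U,V)+e_t(U,V),\qquad M_t=\Bigl(z_i\frac{\partial^2\Psi}{\partial z_i\,\partial z_j}\Bigr)_{i\in E,\ j\le L}. \tag{6}$$

The second limit in (4) gives $e_t\to0$.

By the first limit, the $E\times E$ block of $M_t$ equals $H_t\,\mathrm{diag}(z_E)^{-1}$, where $H_t$ tends to the invertible matrix $-\mathrm{diag}(\alpha_E)$. Since $|z_i|\le1$, the least singular value of this block is bounded away from zero for large $t$. The other columns only add a positive semidefinite term to $M_tM_t^\top$. Hence $S_t=(M_tM_t^\top)^{-1/2}$ is bounded.

The matrices $S_tM_t$ have orthonormal rows, so a subsequence converges to a matrix $\Pi$ of rank $|E|\ge q$. Apply $S_t$ to (6). The resulting maps have rank at most $9T$ and converge to $\Pi\circ f$ along this subsequence. □

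We have no control over $\Pi$. For matrix multiplication, the next lemma shows that its rank is enough. The proof is a symmetry argument of the kind used in algebraic shifting.

**Lemma 4** *Let $1\le a\le h$ and $1\le b\le\nu$. Let $\Pi$ be a linear map on $h\times\nu$ matrices, of rank greater than $(a-1)\nu+(b-1)h$. Then there are vectors $\xi_1,\dots,\xi_a\in\mathbb R^h$ and $\zeta_1,\dots,\zeta_b\in\mathbb R^\nu$ such that the $ab$ vectors $\Pi(\xi_i\zeta_j^\top)$ are linearly independent.*

**Proof.** Take $h$ vectors $\xi_i$ and $\nu$ vectors $\zeta_j$, and place $\Pi(\xi_i\zeta_j^\top)$ in cell $(i,j)$ of an $h\times\nu$ grid. For a set $I$ of cells, let $\operatorname{rk}(I)$ be the largest dimension that its vectors can span, over all choices of the $\xi_i$ and $\zeta_j$. This maximum is attained outside a proper algebraic subset of the choices. We fix one choice that attains it for every $I$. The function $\operatorname{rk}$ is invariant under permutations of rows and of columns, and its value on the whole grid is the rank of $\Pi$.

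Suppose that the vectors in the leading $a\times b$ subgrid are dependent. Then removing some cell from this subgrid leaves $\operatorname{rk}$ unchanged. By invariance, the same holds for every cell of every $a\times b$ subgrid.

For $i\ge a$ and $j\ge b$, apply this to the rows $\{1,\dots,a-1,i\}$ and the columns $\{1,\dots,b-1,j\}$. The vector in cell $(i,j)$ is then spanned by vectors lying in the first $a-1$ rows or the first $b-1$ columns. These rows and columns therefore span the whole grid. They contain at most $(a-1)\nu+(b-1)h$ cells, a contradiction. □

**Proposition 2** *In Proposition 1, let $f(X,Y)=XY$ with $X$ of size $h\times r$ and $Y$ of size $r\times\nu$. If $q\ge h\nu/6$, then $\underline R(h,r,\nu)\le1296\,T$.*

**Proof.** Put $a=\lceil h/12\rceil$ and $b=\lceil\nu/12\rceil$, so that $(a-1)\nu+(b-1)h<h\nu/6$. Take $\Pi$ from Proposition 1 and the vectors from Lemma 4. For matrices $U'$ of size $a\times r$ and $V'$ of size $r\times b$, substitute $U=[\xi_1\cdots\xi_a]\,U'$ and $V=V'\,[\zeta_1\cdots\zeta_b]^\top$. Then

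$$\Pi(UV)=\sum_{i\le a,\ j\le b}(U'V')_{ij}\ \Pi(\xi_i\zeta_j^\top).$$

By independence, a linear map recovers $U'V'$ from this vector. Hence $\underline R(a,r,b)\le9T$, and (2) gives $\underline R(h,r,\nu)\le144\cdot9T$. □

A first consequence concerns the verification of matrix products.

**Corollary 1** *Let $X$, $Y$ and $C$ be arbitrary real matrices of sizes $h\times r$, $r\times\nu$ and $h\times\nu$. In the model of Section 2.2, an algorithm that decides whether $XY\ge C$ has cost at least $\underline R(h,r,\nu)/1296$. The same holds for deciding whether all entries of $XY-C$ lie in $[-\delta,\delta]$, for any fixed $\delta>0$.*

**Proof.** Put $z=XY-C$ in the first case and $z=XY-C+\delta\mathbf 1\mathbf 1^\top$ in the second. Both have the form of Proposition 1 after a free affine change of $C$. For small $z$ with no zero entry, the question is whether all signs are positive. Draw the all-plus pattern with probability 1/2, and otherwise a pattern with one uniformly placed minus sign. The answers on these two patterns must differ with probability at least 1/3, so the reading number is at least $h\nu/3$. Proposition 2 applies. □

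For $\delta=0$, the test of Freivalds (1979) needs only $O(hr+r\nu+h\nu)$ operations.

## 5 Computational Complexity of the Identification

We now return to linear programs. On inputs with widely separated magnitudes, every criterion behaves like an orthant.

**Lemma 5** *Let $K$ be a criterion of dimension $k\ge1$, with a vertex $v$. There are linearly independent vectors $g_1,\dots,g_k$ and a number $\epsilon>0$ such that the point $v+\sum_iy_ig_i$*

*(a) lies in $K$ if $y\ge0$ and $\sum_iy_i\le1$;*

*(b) lies outside $K$ if, for some $i$, we have $y_i<0$ and $|y_l|\le\epsilon|y_i|$ for all $l>i$.*

**Proof.** Take faces $\{v\}=F_0\subset F_1\subset\dots\subset F_k=K$ with $\dim F_i=i$, and choose $v+g_i\in F_i\setminus F_{i-1}$. Part (a) is convexity.

Let $\ell_i$ be an affine function that is zero on $F_{i-1}$ and positive on the rest of $K$. Then

$$\ell_i\Bigl(v+\sum_ly_lg_l\Bigr)=\sum_{l\ge i}y_l\,\ell_i(v+g_l),\qquad\ell_i(v+g_i)>0.$$

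This triangular form shows that the $g_i$ are independent. For small $\epsilon$, it also shows that $\ell_i$ is negative under the conditions of (b). □

**Theorem 1** *Let $1\le p<m<n$, and let $K\subseteq\mathbb R^{m-p}$ be a criterion of dimension $k\ge1$. In the model of Section 2.2, every algorithm that solves the decision problem for $K$ on all real inputs has cost*

$$T\ \ge\ \frac{\underline R(k,\ p+k,\ n-m)}{5184}.$$

*The same bound holds for the search problem if $n-m\ge3$.*

**Proof.** Put $h=\lceil k/2\rceil$ and $r=p+k-h$. Then $k\le2h$ and, since $p\ge1$, $p+k\le2r$. Complete the vectors of Lemma 5 to an invertible $d\times d$ matrix $G=[g_1\cdots g_k\cdots]$, and let $S=\mathrm{diag}(I_p,G)$.

Given matrices $X,Y,C$ of sizes $h\times r$, $r\times\nu$ and $h\times\nu$, define

$$Q=S\begin{bmatrix}I_r&0&0\\X&I_h&0\\0&0&I_{d-k}\end{bmatrix},\qquad A_B=\begin{bmatrix}I_r&0&0\\-X&I_h&0\\0&0&I_{d-k}\end{bmatrix}S^{-1},\qquad A_N=\begin{bmatrix}Y\\C\\0\end{bmatrix}+A_B\begin{bmatrix}0_p\\v\end{bmatrix}\mathbf 1^\top.$$

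Take $b=A_B(\mathbf 1_p,0_d)$, $c_B=0$ and $c_N=-\mathbf 1$. Then $Q=A_B^{-1}$, the basis is feasible with exactly $p$ positive variables, and every non-basic reduced cost is $-1$. All the data are affine in $(X,Y,C)$. The given algorithm is thus an algorithm of cost $T$ with inputs $X,Y,C$.

Put $z=XY+C$. Multiplying $A_N$ by $Q$ gives, for the $j$-th non-basic column,

$$\bar A_j^{\mathrm Z}=v+\sum_{i=1}^{k-h}Y_{p+i,\,j}\ g_i+\sum_{i=1}^{h}z_{ij}\ g_{k-h+i}.$$

Let $\mathcal U$ be the box in which all entries of $X$ and $Y$ lie in $(0,\frac1{2k})$, and let $z=z(\sigma,t)$. For large $t$, Lemma 5 shows that column $j$ passes if and only if column $j$ of $\sigma$ has only plus signs.

The algorithm therefore solves, in the limit, the column decision problem or the column search problem. Lemma 1, Proposition 2 and (2) give

$$\underline R(k,p+k,\nu)\le4\,\underline R(h,r,\nu)\le5184\,T.\qquad\square$$

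For the non-positive orthant we have $k=d$ and $p+k=m$. The product in the theorem is then $Q^{\mathrm Z}A_N$ itself.

**Corollary 2** *In the model of Section 2.2, deciding on all real inputs whether a basis admits a non-degenerate improving pivot costs at least $\underline R(d,m,n-m)/5184$. If $d$ and $n-m$ are $\Theta(m)$, then $\Omega(m^\omega)$ operations are necessary and $O(m^{\omega+\varepsilon})$ are sufficient, for every $\varepsilon>0$.*

**Proof.** The lower bounds follow from Theorem 1, (2) and (3). For the upper bound, compute $Q^{\mathrm Z}A_N$ and inspect its signs. □

For this criterion we can take $v=0$ and $G=-I$. The basis matrix is then triangular, so supplying a factorization of it does not help.

The rows $\mathrm P$ of the non-basic tableau are positive in these instances, so all step sizes are finite. A rule that guarantees any positive fraction of the greatest improvement must solve the search problem on them. For $n-m\ge3$, it is subject to the same lower bound.

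## 6 Identification by Linear Systems

A revised simplex code reaches the tableau through linear systems, and the positive edge adds one system and one pricing pass. We now count such calls and charge nothing for arithmetic.

The algorithm receives $\bar b$ and $\bar c$, but not $A$ or $Q$. Its trees have one more kind of node. A *call* specifies, from values already computed, a matrix $\Gamma$ with $m+\nu$ rows and a vector $\beta$. It returns the four vectors $x$, $y$, $\bar A_Nx$ and $\bar A_N^\top y$, where $(x,y)\in\mathbb R^\nu\times\mathbb R^m$ solves the square system

$$\Gamma\,\bigl(x,\ y,\ \bar A_Nx,\ \bar A_N^\top y\bigr)=\beta. \tag{7}$$

A singular system counts as a wrong answer.

With $\Gamma=[I\ \ 0]$, a call multiplies the tableau by a vector on each side. Other choices solve a system with any basis of $[I\ \ \bar A_N]$ or with its transpose, so changes of basis are free. A call can also solve the normal equations $(D_B+\bar A_ND_N\bar A_N^\top)y=\beta'$ of an interior point method, written as $x=D_N\bar A_N^\top y$ and $D_By+\bar A_Nx=\beta'$.

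**Theorem 2** *Let $K$ be a criterion of dimension $k\ge1$. In this model, every algorithm that solves the decision problem for $K$ on all real tableaux makes at least $\min\{k,\nu\}/24$ calls in the worst case. The same holds for the search problem if $\nu\ge3$. Conversely, $\min\{k+1,\nu\}$ vector products identify all passing columns with probability one.*

**Proof.** Take $\bar b=(\mathbf 1_p,0_d)$ and $\bar c_N=-\mathbf 1$. With the vectors of Lemma 5, let $G=[g_1\cdots g_k]$ and

$$\bar A_N^{\mathrm P}=\mathbf 1\mathbf 1^\top,\qquad\bar A_N^{\mathrm Z}=v\mathbf 1^\top+Gz,\qquad z\in\mathbb R^{k\times\nu}.$$

By Lemma 5, the algorithm solves in the limit a sign problem of Lemma 1, with $h=k$.

By Cramer's rule, all values in a tree are rational functions of $z$. The proof of Lemma 2 therefore applies, with the determinants of the systems (7) treated as divisors. It gives a path and a function $\Psi$. By (4), we can fix a large $t$ such that the Hessian $H$ of $\Psi$ at $z=z(\sigma,t)$ has rank at least $k\nu/6$.

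Let $(x^1,y^1),\dots,(x^s,y^s)$ be the solutions of the calls on this path, at this input. The subspace

$$\mathcal L=\bigl\{W\in\mathbb R^{k\times\nu}\ \big|\ Wx^l=0\ \text{ and }\ W^\top G^\top y^l_{\mathrm Z}=0\ \text{ for } l=1,\dots,s\bigr\}$$

has codimension at most $s(k+\nu)$.

Replace $z$ by $z+W$ with $W\in\mathcal L$ small. By induction along the path, each call has the same arguments as before. Its system remains non-singular, the former solution still satisfies it, and the four returned vectors are unchanged. All tested values are then unchanged, so $\Psi(z+W)=\Psi(z)$.

Consequently $H$ vanishes on $\mathcal L\times\mathcal L$. It maps $\mathcal L$ into $\mathcal L^\perp$, so its rank is at most twice the codimension of $\mathcal L$. Hence

$$s\ \ge\ \frac{k\nu}{12(k+\nu)}\ \ge\ \frac{\min\{k,\nu\}}{24}.$$

For the converse, $\nu$ products reveal the tableau. Alternatively, use one product to evaluate on all columns a combination of the equations of the affine hull of $K$, with independent coefficients uniform in $[0,1]$. With probability one, only the columns with $\bar A_j^{\mathrm Z}$ in this hull satisfy the combined equation. A further $k$ products give their coordinates in the hull, which determine membership in $K$. □

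The upper bound is the positive edge applied to the affine hull of $K$, followed by the direct computation of the remaining $k$ coordinates. By the theorem, this method makes an optimal number of calls, up to a constant factor, whenever $1\le k\le\nu$.

## 7 Finite Precision and Limitations

### 7.1 Instances with Small Integer Entries

The instances above contain numbers of very different magnitudes. Two standard reductions show that the difficulty persists, in other models, for entries in $\{-1,0,1\}$. The first uses communication complexity, as in Sun et al. (2021).

**Proposition 3** *(a) Let $d=\nu\ge2$, and let the tableau have entries in $\{-1,0,1\}$. Suppose that a randomized algorithm sees it only through exact products with integer vectors whose entries are at most $2^\beta$ in absolute value. Whatever else it computes, it needs $\Omega(d/(\beta+\log d))$ products to decide, with error at most 1/3, whether a non-degenerate improving pivot exists.*

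*(b) Let $A$ and $Q$ have entries in $\{-1,0,1\}$, with $s$ non-zero entries in all. Under the randomized strong exponential time hypothesis, there is no $\varepsilon>0$ for which all non-degenerate improving columns can be listed in time $O(s^{2-\varepsilon})$.*

**Proof.** Take $\bar c_N=-\mathbf 1$ in both parts.

(a) Let two players hold $d\times d$ zero-one matrices $M'$ and $M''$. Deciding whether, in every column, the two matrices have a one in a common position requires $\Omega(d^2)$ bits of randomized communication (Jayram, Kumar, and Sivakumar, 2003). Put $\bar A_N^{\mathrm P}=\mathbf 1\mathbf 1^\top$ and $\bar A_N^{\mathrm Z}=M'+M''-\mathbf 1\mathbf 1^\top$. The condition then says that every pivot is degenerate. The players can simulate a product by exchanging $O(d(\beta+\log d))$ bits.

(b) Under the hypothesis, for each $\varepsilon'>0$ there is a constant $\kappa$ such that an orthogonal pair between two lists of $d$ zero-one vectors of length $\kappa\log d$ cannot be detected in time $O(d^{2-\varepsilon'})$ (Williams, 2005). Let the lists be the rows of $X$ and the columns of $Y$. Put

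$$X'=[\,\mathbf 1\ \ {-X}\,],\qquad Y'=\begin{bmatrix}\mathbf 1^\top\\Y\end{bmatrix},\qquad Q=\begin{bmatrix}I&0\\X'&I\end{bmatrix},\qquad A_N=\begin{bmatrix}Y'\\0\end{bmatrix},$$

with $A_B=Q^{-1}$ and the last $d$ rows degenerate. Then $s=O(d\log d)$ and $\bar A_N^{\mathrm Z}=\mathbf 1\mathbf 1^\top-XY$. A column gives a degenerate pivot exactly when its vector belongs to an orthogonal pair. Take $\varepsilon'=\varepsilon/2$. □

### 7.2 Limitations of the Lower Bounds

Theorem 1 is stated in terms of border rank. It matches the computation of the tableau in the exponent, and we do not claim a match up to a constant factor. If $\omega=2$, it gives no polynomial separation from dense pricing. Theorem 2 is free of both reservations, but it restricts access to the data.

Both theorems concern exact answers on arbitrary real data, in trees without square roots or rounding operations. They do not cover operation counts that grow with the precision of the input. Nor do they cover tests that may answer either way near the boundary of $K$.

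Finally, the bounds apply to one basis whose tableau is not available. They do not prevent a code from storing the whole tableau and updating it from pivot to pivot.

## 8 Conclusion

The positive edge is fast because compatibility is a system of equations, and equations can be merged into one random equation. We have shown that the inequalities describing a non-degenerate pivot admit no such shortcut in exact real arithmetic. Testing them costs at least a constant times the border rank of the tableau product. With access only through vector products and linear systems, it takes as many calls, up to a constant factor, as reading all the degenerate rows or all the non-basic columns, whichever are fewer.

In the latter model, and as the number of non-basic columns grows, a pointed polyhedral criterion can be evaluated with a bounded number of calls exactly when its dimension is bounded. This justifies the restriction to compatible variables made by Raymond et al. (2010). To find all non-degenerate pivots at a comparable cost, a pricing rule has to rely on something that these models exclude, such as special structure in the matrix, a gap in the test, or information kept from earlier bases.
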